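\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QV}{\mathrm{QV}}
\newcommand{\OV}{\mathrm{OV}}
\newcommand{\ISE}{\mathrm{ISE}}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\one}{\mathbf 1}

\title{Order-Optimal Reserves for L2 Vaults: A Tranche Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Layer 2 (L2) blockchain can smooth its fees by paying its Layer 1 (L1) posting
costs out of a vault. We determine, up to a universal constant factor, the best
trade-off between the size of the vault, fee movement, and the amount by which the
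balance leaves its permitted range. Demand is fixed, fees are uncapped, and costs
follow a known first-order autoregression with any coefficient in $[0,1]$ and any
i.i.d.\ shocks of finite variance. The optimum over all causal fee rules is a sum
of three explicit terms. One is the linear-quadratic value and one pays for extreme
shocks. The third adds up the shock sizes seen once in $2,4,16,256,\dots$ smoothing
periods. The bound is attained by dividing the reserve into tranches whose response
times shrink doubly exponentially. If fees may use the current cost, the vault can
be kept solvent with certainty, with nonnegative fees whenever costs are
nonnegative. For independent unit spikes of probability $\lambda\to0$ and a vault
with room for a fixed number $n$ of them, the least mean squared fee change is of
order $\lambda^{4-3(3/4)^n}$. For bounded unpredictable costs, we also add a hard
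drawdown guarantee to the linear-quadratic rule at an arbitrarily small relative
loss, provided its fee memory is long enough.
\end{abstract}

\section{Introduction}

Between May and December 2025, the modeled cost of posting a rollup batch to
Ethereum peaked at 417 times its mean, and consecutive costs had correlation
$0.979$~\cite{po}. An L2 that shields its users from such swings must hold funds.
Its operator has to decide how much.

Pavloff and Oshitani~\cite{po} model these funds as a \emph{vault} that receives
fees and pays posting costs. For unpredictable costs and a given target balance,
they find the linear-quadratic regulator (LQR) that best trades squared balance
error against squared fee changes. They leave open the joint choice of target and
controller under depletion risk, the treatment of predictable costs, and the fee
floor. We solve the joint problem, up to constants, for autoregressive costs with
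an arbitrary shock distribution.

Variance alone does not determine the answer. For example, suppose that a bill of
1~ETH arrives with small probability $\lambda$ in each interval. A full vault can
recover a bill slowly. If a second bill arrives meanwhile, less room remains, so
that bill should be recovered faster, and a third faster still. Fast recoveries
move the fee sharply but are seldom needed. With room for $0,1,2,3$ bills, the
least mean squared fee change turns out to be of order
$\lambda,\lambda^{7/4},\lambda^{37/16},\lambda^{175/64}$. The exponent approaches
$4$ without reaching it.

Runs of shocks arriving at shrinking intervals also govern the general case. Their
analysis answers three questions.
\begin{itemize}
\item \textbf{How large must the vault be?} With fixed demand, uncapped fees and a
known autoregressive cost law, Theorem~\ref{thm:main} gives a formula for the
optimal combination of reserve, fee movement and overrun. Its constants depend on
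neither the shock distribution, the persistence, nor the weights in the objective.
\item \textbf{Which rule attains the optimum?} Up to those constants, it suffices
to give each large shock its own repayment plan and to protect a linear rule for
the other shocks by a few \emph{tranches}. For independent bounded costs, a
guarantee of solvency at mean squared fee change $\QV\to0$ then takes a reserve of
order $\QV^{-1/6}$. Time-invariant linear rules need at least order $\QV^{-1/3}$.
\item \textbf{What does guaranteed solvency cost?} When fees may use the current
cost and the shocks have a finite eighth moment, it costs a constant factor over
the linear-quadratic value. Heavier power tails change the exponent of the
trade-off. Rare spikes cost a factor of order $\log\log(1/\lambda)$.
\end{itemize}
Sections~\ref{sec:related} and~\ref{sec:model} review earlier work and set up the
problem. Section~\ref{sec:theory} states the general results,
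Section~\ref{sec:eval} evaluates them on three families of costs, and
Section~\ref{sec:discussion} discusses their scope. The longer proofs are in the
appendices.

\section{Related Work}\label{sec:related}

\paragraph{L2 Pricing and Protocol Reserves.}
The vault model and the fee-movement criterion are those of~\cite{po}, our closest
antecedent. Crapis et al.~\cite{crapis} use linear-quadratic control to price
blockchain resources, and Wang et al.~\cite{wang} combine L2 pricing with posting
decisions. Penna and Schneider~\cite{penna} compute the reserve needed to sustain
validator participation in proof-of-stake systems. Their reserve finances a
subsidy, whereas ours smooths a fee.

\paragraph{Smoothing with a Buffer.}
Quadratic control of premiums and contributions is classical in insurance and
pension funding~\cite{rantala,cairns}. Storage sizing has been studied under
Brownian uncertainty, recently in~\cite{dey}. Lifshits and Setterqvist~\cite{ls}
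study paths confined to a band around a Wiener process, including an optimal
Markovian pursuit. They penalize the first derivative of the path, which
corresponds to the fee level. We penalize its second difference and allow
persistent, non-Gaussian inputs.

\paragraph{Nonlinear Control under Hard Constraints.}
Yu and Ho~\cite{yuho} split bounded disturbances by magnitude and give each part
its own linear controller. They show that this does at least as well as linear
control for constrained LQR. Our separation of large and small shocks is in the
same spirit, and our tranches recall the nested saturations of Teel~\cite{teel}.
We are not aware of an earlier characterization of the optimum over all causal
rules that is uniform in the noise distribution.

\paragraph{Probabilistic Tools.}
The scales $2^{2^k}$ are borrowed from generic chaining~\cite{talagrand}. Our tail
estimate uses truncation in the manner of Fuk and Nagaev~\cite{fn}. The lower
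bounds use a change of measure and H\'ajek's projection~\cite{hajek}.

\section{System Model}\label{sec:model}

We write $a\lesssim b$ if $a\le Kb$ for a universal constant $K$, and $a\asymp b$
if both directions hold. Any other dependence of the constants is stated. We put
$\Delta X_t=X_t-X_{t-1}$.

\subsection{Discrete-Time Vault Dynamics}

Demand is fixed and normalized to one unit per interval. In interval $t\ge1$ the
vault collects the fee $F_t$ and pays the cost $C_t$. It starts at its target
$B\ge0$, which we call the \emph{reserve}. Its balance is $V_t=B-D_t$, where
\[
 D_t=\sum_{u=1}^t(C_u-F_u)
\]
is the \emph{deficit}. For $t\le0$ we set $F_t=C_t=\bar C$ and $D_t=0$.

A \emph{rule} chooses a square-integrable real fee $F_t$ from $C_1,\dots,C_t$ and,
possibly, an independent random seed. Thus it sees the current cost.
Section~\ref{sec:variants} treats nonnegative fees, and fees that must be set
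before the cost is known.

\subsection{L1 Cost Process}

Costs obey
\begin{equation}\label{eq:ar}
 C_t-\bar C=\rho\,(C_{t-1}-\bar C)+\xi_t,\qquad \rho\in[0,1].
\end{equation}
The \emph{shocks} $\xi_t$ are independent copies of a variable $\xi$ with mean zero
and variance $\sigma^2\in(0,\infty)$. The designer knows $\bar C$, $\rho$ and the
law of $\xi$.

Let $m=1/(1-\rho)\in[1,\infty]$ be the persistence time, and define for $u>0$
\[
 \ell(u)=\min\{u,m\},\qquad g(u)=\ell(u)^2/u^3 .
\]
Both $g(u)$ and $\ell(u)/u$ are nonincreasing. Over its first $n$ intervals, a unit
shock adds a total cost of $s_n=1+\rho+\dots+\rho^{n-1}$. We set $s_n=0$ for
$n\le0$. Since $\rho^n\le e^{-n/m}$,
\begin{equation}\label{eq:s}
 \ell(n)/2\le s_n\le\ell(n)\qquad(n\ge1).
\end{equation}

\subsection{Performance Metrics}

\begin{definition}[Fee movement, tracking and overrun]
Let $\langle X\rangle=\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\E X_t^2$. Then
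\[
 \QV=\langle\Delta F\rangle,\qquad \ISE=\langle D\rangle,\qquad
 \OV=\langle(|D|-B)_+\rangle .
\]
A rule is \emph{safe} with reserve $B$ if almost surely $|D_t|\le B$ for all $t$.
\end{definition}

The first two are long-run versions of the metrics of~\cite{po}, with $\ISE$ left
unnormalized. The \emph{overrun} $\OV$ charges for balances below $0$ and above
$2B$. The upper limit prevents a rule from buying safety by overcharging forever.
A safe vault is never overdrawn.

\subsection{Control Objective}

For integers $1\le H\le T$, we choose the reserve and the rule together to minimize
\begin{equation}\label{eq:J}
 J=B+T^2\sqrt{\QV}+(T/H)^2\sqrt{\OV}.
\end{equation}
Let $J^*$ be the infimum. Any weights $w_{\QV}\ge w_{\OV}\ge1$ are within a
constant factor of such a pair. We call $T$ the \emph{smoothing period} and $H$ the
\emph{emergency period}. The case $H=1$ will also cover all larger overrun
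weights, including the requirement of safety.

\section{Optimality and Solvency}\label{sec:theory}

\subsection{Linear Rules and Solvency}

\begin{observation}[Linear rules need large reserves]\label{obs:linear}
Let $\rho=0$, and let $F_t-\bar C$ be a time-invariant causal linear filter of the
shocks. If the rule is safe, then
$B\ge\frac\sigma2\lfloor(\sigma^2/(4\,\QV))^{1/3}\rfloor$. If $\xi$ is unbounded,
the only safe rule of this kind is $F_t=C_t$.
\end{observation}

\begin{proof}
Let $f_n$ be the part of a unit shock recovered in its first $n$ intervals. The
support of $D_t$ has diameter $\sum_{n=1}^t|1-f_n|$ times that of $\xi$. The latter
is at least $2\sigma$, and is infinite if $\xi$ is unbounded. Also
$\QV=\sigma^2\sum_n(\Delta^2f_n)^2$, so Cauchy--Schwarz gives
$|f_n|\le n^{3/2}\sqrt{\QV}/\sigma$. This is at most $1/2$ for
$n\le(\sigma^2/(4\,\QV))^{1/3}$.
\end{proof}

\subsection{The Optimal Reserve}

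Write $\ell=\ell(T)$, $\bar H=\max\{H,\ell\}$ and $N_k=2^{2^k}$. The \emph{return
level}
\[
 x(n)=\min\{x\ge0:\PP(|\xi|>x)\le1/n\}
\]
is the shock size seen about once in $n$ intervals. The \emph{spike reserve}
$\beta$ is the least $b>0$ such that
\begin{equation}\label{eq:beta}
 \E\Bigl[\xi^2\,g\bigl(\max\{H,b/|\xi|\}\bigr)\,;\ \ell|\xi|>b\Bigr]\le b^2/T^4 .
\end{equation}
The left side measures the fee movement caused by shocks that would exhaust a
reserve $b$ on their own. It is nonincreasing and right-continuous in $b$, and
positive at $0$, so $\beta$ is well defined. For $\rho=0$ and $H=1$ it is
$\E[\xi^2;|\xi|>b]$.

\begin{theorem}[Reserve formula]\label{thm:main}
For every $\rho\in[0,1]$, every centered shock law with $0<\sigma<\infty$, and all
integers $1\le H\le T$,
\begin{equation}\label{eq:Gamma}
 J^*\ \asymp\ \Gamma:=\sigma\ell\sqrt T\;+\;\beta\;+\;
 \ell\sum_{k\ge0:\ N_k\le T/\bar H}x(TN_k),
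\end{equation}
with universal constants. If $H=1$, the upper bound is attained by a safe rule. If
$H=1$ and costs are nonnegative, it is attained by a safe rule with nonnegative
fees.
\end{theorem}

\begin{proof}[Proof idea]
For the lower bound, we change the measure to plant a shock of size $x(TN_k)$
about $T/N_k$ intervals before a given date, for many $k$ at once. The rule cannot
anticipate these shocks. Each run of them is also too likely for the rule to
afford a fast response. The reserve must therefore hold their sum. For the upper
bound, large shocks get individual repayment plans, and the rest pass through the
tranches described next. Appendices~\ref{app:lower} and~\ref{app:upper} give the
two halves.
\end{proof}

At $H=T$ the sum is empty and $\beta\le\sigma\ell\sqrt T$. Moreover $B=0$ is then
optimal, so $J^*=\inf(\sqrt{\ISE}+T^2\sqrt{\QV})$. The first term of $\Gamma$ is
therefore the linear-quadratic value. For $\rho=0$ it reproduces the scaling
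$\ISE\asymp\sigma^2T$, $\QV\asymp\sigma^2/T^3$ of~\cite{po}. The other two terms
are the price of limiting overruns.

\paragraph{The tranche rule.}
Take any base rule, and let $X$ be the deficit it would produce alone. Choose
integer \emph{response times} $h_1,\dots,h_L\ge1$ and \emph{capacities}
$r_0,\dots,r_L\ge0$, and put $R_k=r_0+\dots+r_k$. Define the excess over $R$ and a
moving average by
\[
 \ex_R(x)=\operatorname{sign}(x)(|x|-R)_+,\qquad
 (P_hX)_t=h^{-2}\sum_{i,j=0}^{h-1}X_{t-i-j}.
\]
Starting from $U^0=0$, compute
\begin{equation}\label{eq:tranche}
 o^k=\ex_{R_k}(X-U^k),\qquad U^{k+1}=P_{h_{k+1}}(U^k+o^k),
\end{equation}
and add $\Delta U^L_t$ to the base fee. The new deficit is $X-U^L$. Here $U^k$ is a
cumulative surcharge, and each tranche collects what the earlier ones could not
hold. The computation is causal.

\begin{lemma}[Tranche bound]\label{lem:tranche}
Let $X$ be any square-integrable process that vanishes for $t\le0$. Put $X^0=X$,
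$X^k=X-P_{h_k}X$ for $k\ge1$, and $\varepsilon_k=\sup_t\|(|X^k_t|-r_k)_+\|_2$.
Then, for all $t$,
\[
 \|o^L_t\|_2\le\varepsilon_L,\qquad
 \|U^L_t\|_2\le\sum_{k<L}\varepsilon_k,\qquad
 \|\Delta^2U^L_t\|_2\le4\sum_{k<L}\frac{\varepsilon_k}{h_{k+1}^2}.
\]
If $h_L=1$, the new rule is safe with reserve $R_L$.
\end{lemma}

\begin{proof}
For $k\ge1$ we have $X-U^k=X^k+P_{h_k}(X-U^{k-1}-o^{k-1})$, and the last bracket
lies in $[-R_{k-1},R_{k-1}]$. Hence $|o^k|\le(|X^k|-r_k)_+$, which also holds for
$k=0$. The operator $P_h$ is an average of shifts, commutes with $\Delta$, and
satisfies $(\Delta^2P_ho)_t=(o_t-2o_{t-h}+o_{t-2h})/h^2$. The bounds follow by
induction from~\eqref{eq:tranche}. If $h_L=1$, then $X^L=0$ and so $o^L=0$.
\end{proof}

We will always take $h_k=\lceil T/N_k\rceil$. About $\log_2\log_2T$ tranches then
bring the response time down to one interval.

\subsection{Fee Floor and Cost Reporting}\label{sec:variants}

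Clipping negative fees at zero creates a surplus that may grow without bound. The
next result returns that surplus smoothly. It needs no probabilistic assumption.

\begin{proposition}[A zero floor costs a constant factor]\label{prop:floor}
Suppose $C_t\ge0$ and $|D_t|\le B$ for all $t\ge0$. There are fees $\hat F_t\ge0$,
each computed from $B$ and $F_0,\dots,F_t$, whose deficit lies in $[-6B,B]$ and
which satisfy $\sum_{t\le n}(\Delta\hat F_t)^2\le256\sum_{t\le n}(\Delta F_t)^2$
for every $n$.
\end{proposition}

The proof is in Appendix~\ref{app:floor}. We turn to the timing of~\cite{po}, in
which the fee is set before the interval's cost is revealed.

\begin{corollary}[Pricing before the cost is known]
In the setting of Theorem~\ref{thm:main}, if $F_t$ may use only
$C_1,\dots,C_{t-1}$, the optimal value of~\eqref{eq:J} is within universal constant
factors of
\[
 \Gamma+\inf_{b\ge0}\bigl\{b+(T/H)^2\|(|\xi|-b)_+\|_2\bigr\}.
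\]
\end{corollary}

\begin{proof}
For such a rule, $\xi_t$ equals $D_t$ minus its conditional mean given the past.
Hence $\|(|\xi|-2B)_+\|_2\le\|(|D_t|-B)_+\|_2$ for all $t\ge1$. Together with
Theorem~\ref{thm:main}, this gives the lower bound. Conversely, take the rule $F$
of Theorem~\ref{thm:main} and charge $(1+\rho)F_{t-1}-\rho F_{t-2}$.
By~\eqref{eq:ar} the deficit becomes $\xi_t+(1+\rho)D_{t-1}-\rho D_{t-2}$. Use the
reserve $3B+b$.
\end{proof}

\subsection{A Drawdown Guarantee on the LQR Frontier}

In this subsection we use the benchmark of~\cite{po}. The deviations
$\xi_t=C_t-\bar C$ are martingale differences with conditional variance
$\sigma^2>0$, and $F_t$ is set before $C_t$ is known. The optimal rules found there
are
\begin{equation}\label{eq:lqr}
 F_t-\bar C=\pi(F_{t-1}-\bar C)+\frac{(1-\pi)^2}{1+\pi}\,D_{t-1},\qquad\pi\in(0,1).
\end{equation}
The closed forms in~\cite{po} give $\ISE(\pi)\asymp\sigma^2/(1-\pi)$ and
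$\QV(\pi)\asymp\sigma^2(1-\pi)^3$.

\begin{theorem}[Safe rules near the frontier]\label{thm:lqr}
In this benchmark, suppose $|\xi_t|\le M$. Let $\eta\in(0,1/2]$, and let $\pi$ be
close enough to $1$ in terms of $\eta$ and $M/\sigma$. There is a rule, using only
past costs, with $\ISE\le(1+\eta)\ISE(\pi)$, $\QV\le(1+\eta)\QV(\pi)$, and almost
surely
\[
 \sup_t|D_t|\lesssim\sqrt{\log(1/\eta)\,\ISE(\pi)}.
\]
\end{theorem}

\begin{proof}[Proof idea]
Use~\eqref{eq:lqr} as the base rule in~\eqref{eq:tranche}. Give the first tranche a
capacity of order $\sqrt{\log(1/\eta)}$ standard deviations, so that the others
are rarely active. See Appendix~\ref{app:lqr}.
\end{proof}

\section{Evaluation on Three Cost Families}\label{sec:eval}

Take $H=1$, and let $Q^*(B)$ be the infimum of $\QV$ over safe rules with reserve
$B$. Theorem~\ref{thm:main} gives a universal $K$ such that, for every $T$,
\begin{equation}\label{eq:convert}
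 Q^*(K\Gamma)\lesssim\Gamma^2/T^4\lesssim Q^*(\Gamma/K).
\end{equation}

\subsection{Persistent Costs with Light Tails}

Suppose $\|\xi\|_8<\infty$. On $\{\ell|\xi|>b\}$, the factor $g$
in~\eqref{eq:beta} is at most $|\xi|/b\le\ell^5|\xi|^6/b^6$. Hence
$\beta\le\ell^{5/8}\sqrt T\|\xi\|_8$. The sum in~\eqref{eq:Gamma} has
$O(T^{1/4})$ terms, each at most $x(T^2)\le T^{1/4}\|\xi\|_8$. Thus
$\sigma\ell\sqrt T\le\Gamma\lesssim\|\xi\|_8\,\ell\sqrt T$.
By~\eqref{eq:convert}, once $B/\sigma$ exceeds a constant,
\[
 Q^*(B)\asymp\min\bigl\{\sigma^{8/3}B^{-2/3},\ (\sigma m)^8B^{-6}\bigr\},
\]
where all constants depend only on $\|\xi\|_8/\sigma$. Additional funds buy
smoothness slowly up to $B\asymp\sigma m^{3/2}$, and much faster beyond that point.

\subsection{Heavy Tails}

Fix $\rho<1$, and suppose that $\PP(|\xi|>x)$ is of order $x^{-\alpha}$ for large
$x$, with $\alpha>2$. Constants may now depend on $\rho$ and on the law of $\xi$.
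For large $T$ and $b$, the left side of~\eqref{eq:beta} is of order
$b^{2-\alpha}$, so $\beta\asymp T^{4/\alpha}$. The sum of return levels is
$O(T^{2/\alpha}\log\log T)$. Therefore $\Gamma\asymp T^{\max\{1/2,\,4/\alpha\}}$
and
\[
 Q^*(B)\asymp B^{-\min\{6,\ \alpha-2\}}\qquad(B\to\infty).
\]
The linear-quadratic exponent survives exactly when $\alpha\ge8$.

\subsection{Rare Spikes}

Let the costs be independent, equal to $1$ with probability $\lambda$ and to $0$
otherwise. For small $\lambda$ and $T\ge1/\lambda$, every return level
in~\eqref{eq:Gamma} equals $1-\lambda$, and $\beta\le1$. Hence
$\Gamma\asymp\sqrt{\lambda T}+\log\log T$. Take $T\asymp1/\lambda$ for a lower
bound and $T\asymp\lambda^{-1}\log\log(1/\lambda)$ for an upper bound. It follows
that the least safe reserve permitting $\QV\le\lambda^4$ is of order
$\log\log(1/\lambda)$. The LQR rule with this fee movement has $\ISE\asymp1$, so
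the growth is due to the third term of $\Gamma$.

For a fixed reserve we can find the exact exponent.

\begin{theorem}[Rare-spike exponent]\label{thm:spikes}
Fix $B>0$ and let $n=\lfloor2B\rfloor$. For these costs, as $\lambda\to0$,
\[
 Q^*(B)\asymp\lambda^{\,4-3(3/4)^n},
\]
with constants depending only on $B$. The upper bound uses nonnegative fees.
\end{theorem}

\begin{proof}[Proof idea]
Give the vault $n$ slots, and recover a spike held in slot $j$ over $h_j$
intervals. This costs about $h_j^{-3}$. It also pushes another spike into the next
slot with probability about $\lambda h_j$. Balancing the two gives
$(\lambda h_j)^4=(\lambda h_{j+1})^3$, with $h_n=1$. Planting spikes at the same
time scales gives the lower bound. See Appendix~\ref{app:spikes}.
\end{proof}

\section{Discussion}\label{sec:discussion}

\paragraph{Design guidance.}
The results suggest two principles.
\begin{enumerate}
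\item \emph{Size the vault for runs of spikes.} Covering ordinary fluctuations and
the largest possible single shock can fall short by an unbounded factor, as the
rare-spike example shows.
\item \emph{Shorten the response time as the vault empties.} A fixed fee memory is
optimal for mean squared tracking of unpredictable costs. It is a poor way to
guarantee solvency (Observation~\ref{obs:linear}). Lemma~\ref{lem:tranche} applies
to any base rule and cost process, so tranches can be added to an existing
controller.
\end{enumerate}

\paragraph{Limitations and open problems.}
The constants in Theorem~\ref{thm:main} are not optimized, and those produced by
the proof are large. The formula gives orders of magnitude, and we have not tested
the rule on historical prices. Depletion risk is measured by mean squared overrun
of a two-sided band. A constraint on a positive probability of depletion would be
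a different problem. Nonnegative fees are obtained only for safe rules. We do not
treat fee caps, elastic demand, or learning the cost law. A cap makes safety
impossible if costs can exceed it by a fixed margin for arbitrarily long.

\section{Conclusion}

For known autoregressive costs, fixed demand and uncapped fees, the joint choice of
reserve and fee rule is described up to universal constants by three quantities:
the linear-quadratic value, a spike reserve, and a sum of return levels. Repayment
plans for large shocks, combined with tranches for the rest, attain this value. No
causal rule improves on them by more than a constant factor.

\paragraph{Use of AI tools.}
This paper was written by a language model. Its proofs have not been checked by a
proof assistant.

\appendix

\section{Proof of Theorem~\ref{thm:main}: Lower Bound}\label{app:lower}

Fix a reserve and a rule with finite objective, and let $J$ be any positive upper
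bound on that objective. We bound each term of $\Gamma$ by a constant times $J$.
Let $\mathcal F_t$ be generated by the seed and $\xi_1,\dots,\xi_t$, and write
$o_t=\ex_B(D_t)$. For $1\le n\le t$,
\begin{equation}\label{eq:expand}
 D_t=(\text{an $\mathcal F_{t-n}$-measurable term})
 +\sum_{i=1}^ns_i\,\xi_{t-i+1}-\sum_{i=1}^ni\,\Delta F_{t-i+1}.
\end{equation}
We call $i$ the \emph{age} of the shock $\xi_{t-i+1}$.

\begin{lemma}[Test variables]\label{lem:test}
Let $\zeta_1,\dots,\zeta_n$ be independent copies of $\xi$. Let $Y$ be a centered
square-integrable function of them, and put $Y_i=\E[Y\mid\zeta_i,\dots,\zeta_n]$.
Then
\[
 \Bigl|\sum_is_i\E[Y\zeta_i]\Bigr|
 \le B\|Y\|_1+\sqrt{\OV}\,\|Y\|_2+\sqrt{\QV}\sum_ii\,\|Y_i\|_2 .
\]
\end{lemma}

\begin{proof}
Set $\zeta_i=\xi_{t-i+1}$, multiply~\eqref{eq:expand} by $Y$, and take
expectations. The first term on the right vanishes by independence. By causality,
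$\E[Y\Delta F_{t-i+1}]=\E[Y_i\Delta F_{t-i+1}]$. Also
$|\E[YD_t]|\le B\|Y\|_1+\|Y\|_2\|o_t\|_2$. Apply Cauchy--Schwarz and average over
$t\ge n$.
\end{proof}

\paragraph{The linear-quadratic term.}
Take $n=T$ and $Y=\sum_is_i\zeta_i$. Lemma~\ref{lem:test} gives
$\|Y\|_2^2\le J\|Y\|_2$. By~\eqref{eq:s}, $s_i\ge\ell/4$ for $i\ge T/2$. Hence
$J\ge\|Y\|_2\gtrsim\sigma\ell\sqrt T$.

\paragraph{Planting shocks.}
Let $h_1,\dots,h_r$ be positive integers with $2h_{j+1}\le h_j$. Then the blocks of
ages $(h_j,2h_j]$ are disjoint. Let $A_j$ be Borel sets with
$q_j=\PP(\xi\in A_j)>0$, and suppose that the means
$a_j=\E[\xi\mid\xi\in A_j]$ all have the same sign. Define
\[
 Z_j=\frac1{h_jq_j}\sum_{h_j<i\le2h_j}\one\{\zeta_i\in A_j\},\qquad
 Y=\prod_{j=1}^rZ_j-1,\qquad
 M_j=\prod_{u\le j}\Bigl(1+\frac1{h_uq_u}\Bigr)^{1/2}.
\]
The $Z_j$ are independent and nonnegative, with mean $1$ and second moment at most
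$1+1/(h_jq_j)$. So $\|Y\|_1\le2$ and $\|Y\|_2\le M_r$. We have
$\E[Y\zeta_i]=a_j/h_j$ for $i$ in block $j$, and $\E[Y\zeta_i]=0$ outside the
blocks. Put $h_{r+1}=0$. If $2h_{j+1}<i\le2h_j$, conditioning on ages at least $i$
averages out $Z_{j+1},\dots,Z_r$, so $\|Y_i\|_2\le M_j$. Lemma~\ref{lem:test} with
$n=2h_1$ yields
\begin{equation}\label{eq:plant}
 \sum_j|a_j|\,s_{h_j}\le2B+M_r\sqrt{\OV}+4\sqrt{\QV}\sum_jh_j^2M_j .
\end{equation}

\paragraph{The return levels.}
Consider the indices $k$ with $N_k\le T/\bar H$ and $x_k:=x(TN_k)>0$. For each of
them $\PP(|\xi|\ge x_k)\ge1/(TN_k)$. So one of the sets $[x_k,\infty)$ and
$(-\infty,-x_k]$ has probability $q_k\ge1/(2TN_k)$. Call it $A_k$. Split the
indices into four classes according to the sign of $A_k$ and the parity of $k$,
and fix a nonempty class.

Put $h_k=\lceil T/N_k\rceil$, so that $\bar H\le h_k\le2T/N_k$. Since
$N_{k+2}=N_k^4\ge4N_k$, the members of the class satisfy the spacing condition
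for~\eqref{eq:plant}. Moreover $1+1/(h_kq_k)\le4N_k^2$, and therefore
\[
 M_k\le2^{k+1}N_k^{1+1/4+1/16+\cdots}=2^{k+1}N_k^{4/3},\qquad
 \sum_kh_k^2M_k\le4T^2\sum_{k\ge0}2^{k+1}N_k^{-2/3}\lesssim T^2 .
\]
We have $\sqrt{\QV}\le J/T^2$ and $\sqrt{\OV}\le H^2J/T^2\le h_k^2J/T^2$. Hence the
right side of~\eqref{eq:plant} is $O(J)$. On the left, $|a_k|\ge x_k$ and
$s_{h_k}\ge\ell/2$. Adding the four classes gives $\ell\sum_kx_k\lesssim J$.

\paragraph{The spike reserve.}
Let $\Pi_tW=\E[W\mid\xi_t]-\E W$, and put
\[
 \Phi_t^2=\sum_{i=0}^{2T-1}(\Pi_t\Delta F_{t+i})^2,\qquad
 \Omega_t^2=\sum_{i=0}^{2T-1}(\Pi_to_{t+i})^2 .
\]
Apply $\Pi_t$ to~\eqref{eq:expand} at time $t+n-1$. Since $|D_u-o_u|\le B$, we get
almost surely, for all $1\le n\le2T$,
\[
 s_n|\xi_t|\le2B+|\Pi_to_{t+n-1}|+n^{3/2}\Phi_t .
\]
Set $b=8J$. On the event $\ell|\xi_t|>b$, let
$\tau=\lceil\max\{H,b/|\xi_t|\}\rceil$. Then $H\le\tau\le T$ and
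$\ell(\tau)|\xi_t|\ge b\ge8B$. Some $n\in[\tau,2\tau)$ has
$|\Pi_to_{t+n-1}|\le\Omega_t/\sqrt\tau$. For this $n$,~\eqref{eq:s} gives
$\ell(\tau)|\xi_t|/4\le\Omega_t/\sqrt\tau+(2\tau)^{3/2}\Phi_t$. Consequently, on
that event,
\[
 \xi_t^2\,g\bigl(\max\{H,b/|\xi_t|\}\bigr)\le8\,\xi_t^2g(\tau)
 \lesssim\Phi_t^2+\Omega_t^2/H^4 .
\]
The $\Pi_t$ are orthogonal projections onto mutually orthogonal subspaces of
$L^2$. Bessel's inequality gives
$\sum_{t\le N}\E\Phi_t^2\le\sum_{u\le N+2T}\E(\Delta F_u)^2$, and likewise for
$\Omega_t$ and $o_u$. Averaging over $t$, the left side of~\eqref{eq:beta} at
$b=8J$ is $O(\QV+\OV/H^4)=O(J^2/T^4)$. That side is nonincreasing in $b$, so
$\beta\lesssim J$.\qed

\section{Proof of Theorem~\ref{thm:main}: Upper Bound}\label{app:upper}

\paragraph{Repayment plans.}
Let $\chi(u)=3u^2-2u^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the
right. For an integer $\tau\ge1$, the \emph{plan of length $\tau$} collects a
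total of $f^\tau_n=s_n\chi(n/\tau)$ during the first $n$ intervals of a unit
shock. Its deficit is $d^\tau_n=s_n-f^\tau_n$, and its fee change is
$p^\tau_n=\Delta^2f^\tau_n$.

\begin{lemma}[Plans]\label{lem:plan}
The deficit $d^\tau_n$ vanishes unless $1\le n<\tau$. It satisfies
$0\le d^\tau_n\le\min\{\tau-1,\ell(\tau)\}$, $|\Delta d^\tau_n|\le3$, and
$\sum_n|\Delta d^\tau_n|\le2\ell(\tau)$. Each of the sequences $c=p^\tau$ and
$c=\tau^{-2}d^\tau$ satisfies $\|c\|_1\lesssim\ell(\tau)/\tau$ and
$\|c\|_2^2\lesssim g(\tau)$.
\end{lemma}

\begin{proof}
Write $\chi_n=\chi(n/\tau)$. Then $d^\tau_n=s_{\min\{n,\tau\}}(1-\chi_n)$. The
first factor rises from $0$ to at most $\ell(\tau)$ in steps of at most $1$. The
second falls from $1$ to $0$ in steps of at most $3/(2\tau)$. This proves all
claims about $d^\tau$. Next,
\[
 p^\tau_{n+1}=\chi_n\Delta^2s_{n+1}+s_n\Delta^2\chi_{n+1}
 +\Delta s_{n+1}\Delta\chi_{n+1}+\Delta s_n\Delta\chi_n .
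\]
For $n\ge1$ we have $\chi_n\le3n^2/\tau^2$, $\Delta\chi_n\le6n/\tau^2$ and
$|\Delta^2\chi_n|\le6/\tau^2$. Also $\Delta s_n=\rho^{n-1}\le s_n/n$. The
arithmetic--geometric mean inequality gives $n^2\rho^{n-1}\le s_n^2$, and hence
$|\Delta^2s_{n+1}|=(1-\rho)\rho^{n-1}\le s_n/n^2$. Thus
$|p^\tau_{n+1}|\lesssim\ell(\tau)/\tau^2$ for $0\le n\le\tau$. For $n>\tau$ we have
$|p^\tau_{n+1}|=(1-\rho)\rho^{n-1}\le s_\tau/\tau^2$, and these terms sum to at
most $\rho^\tau\le s_\tau/\tau$. So $\|p^\tau\|_\infty\lesssim\ell(\tau)/\tau^2$
and $\|p^\tau\|_1\lesssim\ell(\tau)/\tau$. Their product bounds $\|p^\tau\|_2^2$.
\end{proof}

\paragraph{Splitting the shocks.}
Call a shock $x$ \emph{large} if $\ell|x|>\beta$, and \emph{small} otherwise. With
$\nu=\E[\xi;\xi\text{ large}]$, write
\[
 \xi_t=\xi_t\one\{\xi_t\text{ large}\}-\nu+\xi'_t,\qquad
 \xi'_t=\xi_t\one\{\xi_t\text{ small}\}+\nu .
\]
The $\xi'_t$ are centered, with variance at most $\sigma^2$. The rule can compute
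all three parts from past and current costs. Cost deviations are linear in the
shocks, and $J$ is subadditive when reserves and fee deviations are added. It
therefore suffices to achieve $J\lesssim\Gamma$ for each part.

\paragraph{Large shocks.}
For large $x$, let $\tau(x)=\max\{H,\beta/|x|\}$. Then $\tau(x)\le T$ and
$|x|\,\ell(\tau(x))\ge\beta$. So $x^2g(\tau(x))$ is at least $\beta^2/T^3$, and
also at least $(\beta/T^2)\,|x|\,\ell(\tau(x))/\tau(x)$. By~\eqref{eq:beta},
\begin{equation}\label{eq:large}
 \PP(\xi\text{ large})\le\frac1T,\qquad
 \E\Bigl[|\xi|\,\frac{\ell(\tau(\xi))}{\tau(\xi)};\ \xi\text{ large}\Bigr]
 \le\frac\beta{T^2}.
\end{equation}
Let $I_t$ count the large shocks in the $T$ intervals before $t$. It is
$\mathcal F_{t-1}$-measurable, and $\PP(I_t=i)\le1/i!$. A large shock $x$ that
arrives when $I_t=i$ is assigned the plan of length
\[
 \tau_i(x)=\bigl\lceil\max\{H,\,2^{-i}\beta/|x|\}\bigr\rceil
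 \in[\,2^{-i}\tau(x),\,T\,].
\]
Replacing $\tau(x)$ by $\tau_i(x)$ multiplies $g(\tau)$ by at most $8^i$, and
$\ell(\tau)/\tau$ by at most $2^i$.

We use the following estimate twice. If functions $\psi_{i,n}$ satisfy
$\sum_n\E\psi_{i,n}(\xi)^2\le8^iA^2$ and $\sum_n\E|\psi_{i,n}(\xi)|\le2^iA$, then
\begin{equation}\label{eq:sumplans}
 \Bigl\|\sum_{j=1}^t\psi_{I_j,\,t-j+1}(\xi_j)\Bigr\|_2
 \le A\sum_{i\ge0}\frac{8^{i/2}+2^i}{\sqrt{i!}}\lesssim A .
\end{equation}
Indeed, for fixed $i$ the variables
$\one\{I_j=i\}\,(\psi_{i,t-j+1}(\xi_j)-\E\psi_{i,t-j+1}(\xi))$ are martingale
differences in $j$. Their sum has norm at most $8^{i/2}A/\sqrt{i!}$. By the
triangle inequality, the subtracted means contribute at most $2^iA/\sqrt{i!}$.

First take $\psi_{i,n}(x)=x\,p_n^{\tau_i(x)}\one\{x\text{ large}\}$. By
Lemma~\ref{lem:plan}, \eqref{eq:beta} and~\eqref{eq:large}, we may use
$A\asymp\beta/T^2$. Hence these plans have $T^2\sqrt{\QV}\lesssim\beta$.

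Next take $\psi_{i,n}(x)=x\,d_n^H\one\{x\text{ large},\ \tau_i(x)=H\}$, for which
we may use $A\asymp H^2\beta/T^2$. The plans of length $H$ thus have a total
deficit of $L^2$ norm $O(\beta H^2/T^2)$. This deficit is zero if $H=1$.

A plan of length $\tau_i(x)>H$ has deficit at most
$|x|(\tau_i(x)-1)\le2^{-i}\beta$ in absolute value. The plans with nonzero deficit
at a given time all began within the last $T$ intervals, so the $r$th oldest has
$i\ge r-1$. The plans longer than $H$ therefore have total absolute deficit at most
$2\beta$. With reserve $2\beta$, the large shocks achieve $J\lesssim\beta$, safely
if $H=1$.

\paragraph{The constant part.}
We pass its cost $-\nu s_t$ directly into the fee. There is no deficit, and the
fee change is $-\nu\rho^{t-1}$. For $\rho<1$ this gives $\QV=0$. For $\rho=1$ we
have $\ell(\tau)/\tau=1$, so~\eqref{eq:large} gives $T^2|\nu|\le\beta$.

\paragraph{Small shocks.}
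The base rule assigns the plan of length $T$ to every $\xi'_t$. By
Lemma~\ref{lem:plan} it has
$T^2\sqrt{\QV}\lesssim T^2\sigma\sqrt{g(T)}=\sigma\ell\sqrt T$. Its deficit is
$X_t=\sum_{n=1}^td^T_n\xi'_{t-n+1}$. Apply~\eqref{eq:tranche} with
$h_k=\lceil T/N_k\rceil$, where $L$ is the least $k\ge1$ with $N_k\ge T/H$.

Each $X^k_t$ is a linear combination of the $\xi'_j$, with a coefficient vector $c$
satisfying
\begin{equation}\label{eq:coef}
 \|c\|_\infty\lesssim\ell(T/N_k),\qquad\|c\|_2^2\lesssim\ell^2T/N_k .
\end{equation}
For $k=0$ this follows from Lemma~\ref{lem:plan}, as $N_0=2$. For $k\ge1$, either
$h_k=1$ and $c=0$, or $h_k\le2T/N_k$. In the second case the coefficients are
averages of differences between $d^T$ and its shifts by $i\le2h_k$. Each such
difference has maximum norm at most $\min\{\ell,3i\}$ and $1$-norm at most
$2\ell i$. This proves~\eqref{eq:coef}.

For a large universal constant $K_0$, choose
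\[
 z_k=\min\{x(TN_{k+4}),\,\beta/\ell\},\qquad
 y_k=K_0\bigl(\ell(T/N_k)\,z_k+2^{-k}\Gamma\bigr),\qquad r_k=20y_k .
\]

\emph{Total capacity.} We claim that $R_L\lesssim\Gamma$. Let $k_*$ be the least
$k\ge0$ with $N_k>T/\bar H$, and consider $\sum_{k\le L}\ell(T/N_k)z_k$. Every term
is at most $\beta$. The terms with $k+4<k_*$ sum to at most the last term of
$\Gamma$. At most four other terms have $k<k_*$. If $\bar H=H$, then $L\le k_*+1$,
so at most two terms remain. If $\bar H=\ell$, the remaining terms sum to at most
$(\beta/\ell)\sum_{k\ge k_*}T/N_k\le2\beta$. This proves the claim.

\emph{Overflow.} We claim that $\varepsilon_k\lesssim\Gamma N_k^{-5}$. Split
$\xi'_j$ into the centered versions of $\xi_j\one\{|\xi_j|\le z_k\}$ and
$\xi_j\one\{z_k<|\xi_j|\le\beta/\ell\}$, and write $X^k_t=S+S'$ accordingly. The
second piece has variance at most $(\beta/\ell)^2/(TN_{k+4})$. Since
$N_{k+4}=N_k^{16}$,~\eqref{eq:coef} gives $\|S'\|_2\lesssim\beta N_k^{-8}$.

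For $S$ we use a consequence of Bennett's inequality~\cite{bennett}. If $S$ is a
sum of independent centered variables bounded in absolute value by $y$, and has
variance at most $v$, then $\PP(|S|\ge uy)\le2\,(ev/(uy^2))^u$ for all $u>0$.
By~\eqref{eq:coef}, our summands are bounded by $y_k$ when $K_0$ is large, and
\[
 \operatorname{Var}S\lesssim\Gamma^2/N_k\le4^ky_k^2/(K_0^2N_k).
\]
Since $4^k\lesssim\sqrt{N_k}$, a large $K_0$ also ensures
$e\operatorname{Var}S\le y_k^2/\sqrt{N_k}$. Then
$\PP(|S|\ge uy_k)\le2N_k^{-u/2}$ for $u\ge1$. Integrating over $u\ge20$ gives
$\|(|S|-r_k)_+\|_2\lesssim y_kN_k^{-5}$. As $y_k\lesssim\Gamma$, the claim follows.

\emph{Conclusion.} We have $h_{k+1}\ge T/N_k^2$. By Lemma~\ref{lem:tranche},
\[
 T^2\|\Delta^2U^L_t\|_2\lesssim\Gamma\sum_kN_k^4N_k^{-5}\lesssim\Gamma,\qquad
 (T/H)^2\|o^L_t\|_2\lesssim N_L^2\,\Gamma N_L^{-5}\le\Gamma .
\]
So the small shocks achieve $J\lesssim\Gamma$ with reserve $R_L$. If $H=1$, then
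$h_L=1$ and this part is safe too.

Adding the three parts proves the upper bound. For $H=1$ and nonnegative costs,
Proposition~\ref{prop:floor} makes the fees nonnegative at the price of a constant
factor.\qed

\section{Proof of Proposition~\ref{prop:floor}}\label{app:floor}

If $B=0$, then $F_t=C_t\ge0$ already. Otherwise scale so that $B=1$. Let
$\delta_t=|\Delta F_t|$. Start from $\hat F_0=F_0$ and $\kappa_0=S_0=0$, and define
\[
 \kappa_t=\frac{\kappa_{t-1}+\delta_t}{1+\kappa_{t-1}+\delta_t},\qquad
 \hat F_t=(F_t-\kappa_tS_{t-1})_+,\qquad S_t=S_{t-1}+\hat F_t-F_t .
\]
The new deficit is $D_t-S_t$, and
$S_t=\max\{S_{t-1}-F_t,\,(1-\kappa_t)S_{t-1}\}\ge0$.

\paragraph{Runs of one sign.}
Suppose that $F_a\le0\le F_{a+1},\dots,F_t$, or that the reverse inequalities hold.
Put $y_t=\sum_{u=a+1}^t|F_u|$. We claim that
\begin{equation}\label{eq:run}
 |F_t|\le\kappa_t(1+y_t).
\end{equation}
This is equivalent to $|F_t|\le(\kappa_{t-1}+\delta_t)(1+y_{t-1})$. For $t=a+1$ it
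holds because $|F_t|\le\delta_t$. For later $t$ it follows by induction from
$|F_t|\le|F_{t-1}|+\delta_t$.

Since costs are nonnegative and $|D_t|\le1$, every sum of consecutive fees is at
least $-2$. As $F_0\ge0$,~\eqref{eq:run} gives $-F_t\le3\kappa_t$ for all $t$.

\paragraph{The surplus stays bounded.}
Put $W_0=0$, $u_t=\min\{F_t,W_{t-1}\}$ and $W_t=W_{t-1}-u_t$. Then
$W_t=\max_{0\le a\le t}\bigl(-\sum_{j=a+1}^tF_j\bigr)\in[0,2]$.

We show that $\kappa_t\ge u_t/3$. This is clear if $u_t\le0$. Otherwise $F_t>0$
and $W_{t-1}>0$, so there is a last $a<t$ with $F_a\le0$. For this $a$ we have
$y_{t-1}+W_{t-1}=W_a\le2$. By~\eqref{eq:run},
\[
 \kappa_t\ge\frac{F_t}{1+y_{t-1}+F_t}\ge\frac{u_t}{1+y_{t-1}+u_t}\ge\frac{u_t}3 .
\]
If $S_{t-1}\le3+W_{t-1}$, both $S_{t-1}-F_t$ and $(1-\kappa_t)S_{t-1}$ are
therefore at most $3+W_{t-1}-u_t$. By induction $S_t\le3+W_t\le5$, so the new
deficit lies in $[-6,1]$.

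\paragraph{Fee movement.}
The preceding bounds give $|\Delta S_t|\le5\kappa_t$. The map
$\theta\mapsto\theta/(1+\theta)$ is $1$-Lipschitz on $[0,\infty)$ and moves
$\theta$ by at most $\theta^2$. So $|\Delta\kappa_t|\le\delta_t+\kappa_{t-1}^2$, and
\[
 |\Delta\hat F_t|\le\delta_t+5|\Delta\kappa_t|+5\kappa_{t-1}^2
 \le6\delta_t+10\kappa_{t-1}^2 .
\]
Finally, $\kappa_{t-1}+\delta_t=\kappa_t/(1-\kappa_t)\ge\kappa_t+\kappa_t^2$.
Multiplying by $\kappa_t^2$ and using convexity of the cube gives
$\kappa_t^2\delta_t\ge\kappa_t^4+(\kappa_t^3-\kappa_{t-1}^3)/3$. Summing and
applying Cauchy--Schwarz, we get $\sum_{t\le n}\kappa_t^4\le\sum_{t\le n}\delta_t^2$.
The triangle inequality now gives the factor $(6+10)^2=256$.\qed

\section{Proof of Theorem~\ref{thm:lqr}}\label{app:lqr}

Let $T=\lceil1/(1-\pi)\rceil$, and take $\pi$ close enough to $1$ that
$M\le\sigma\sqrt T$. Solving~\eqref{eq:lqr} shows that its deficit is
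$X_t=\sum_{n=0}^{t-1}d_n\xi_{t-n}$, where
\[
 d_n=\pi^{n/2}(\cos n\theta+\sqrt\pi\,\sin n\theta),\qquad
 \theta=\arcsin\frac{1-\pi}{1+\pi}.
\]
The pole $z=\sqrt\pi\,e^{i\theta}$ satisfies $|1-z|^2=(1-\pi)^2/(1+\pi)$. Setting
$d_n=0$ for $n<0$, we obtain $\|d\|_\infty\le2$, $\|\Delta d\|_1\le4$ and
$\|d\|_2^2\le2T$.

Apply~\eqref{eq:tranche} with $h_k=\lceil T/N_k\rceil$, where $L$ is the least
$k\ge1$ with $N_k\ge T$. Then $h_L=1$ and $2^L\lesssim\log(2T)$. As
in~\eqref{eq:coef}, the coefficients of $X^k_t$ satisfy $\|c\|_\infty\lesssim1$ and
$\|c\|_2^2\lesssim T/N_k$. So $X^k_t$ is a sum of martingale differences bounded by
some $y\asymp M$, whose conditional variances sum to at most some
$v_k\asymp\sigma^2T/N_k$. For such a sum, Freedman's inequality~\cite{freedman}
gives
\[
 \PP\bigl(|X^k_t|\ge\sqrt{2v_ku}+yu\bigr)\le2e^{-u}\qquad(u>0).
\]
Take $u_k=K_12^k\log(1/\eta)$ and $r_k=\sqrt{2v_ku_k}+yu_k$. Integrating the tail
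gives $\varepsilon_k\lesssim\sigma\sqrt T\,e^{-u_k/2}$. For any fixed $c_0>0$, a
large enough $K_1$ therefore makes
$\varepsilon_k\le c_0\,\eta\,\sigma\sqrt T\,N_k^{-5}$. By Lemma~\ref{lem:tranche},
\[
 \|U^L_t\|_2\lesssim c_0\eta\sqrt{\ISE(\pi)},\qquad
 \|\Delta^2U^L_t\|_2\lesssim c_0\eta\sqrt{\QV(\pi)} .
\]
Charge the base fee plus the delayed surcharge $\Delta U^L_{t-1}$. This uses only
past costs, and the deficit is $D_t=X_t-U^L_{t-1}$. A small universal $c_0$ gives
the stated bounds on $\ISE$ and $\QV$. Finally $|\Delta X_t|\le4M$, so
\[
 |D_t|\le R_L+4M\lesssim\sigma\sqrt{T\log(1/\eta)}+M\log(1/\eta)\log(2T).
\]
The first term dominates when $\pi$ is close enough to $1$.\qed

\section{Proof of Theorem~\ref{thm:spikes}}\label{app:spikes}

For $0\le j\le n$, let $\alpha_j=(3/4)^{n-j}$ and
$h_j=\lceil\lambda^{\alpha_j-1}\rceil$. Then $h_n=1$ and
$\lambda^{\alpha_j}\le\lambda h_j\le2\lambda^{\alpha_j}$. Since
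$\sum_{i\le j}\alpha_i=4\alpha_j-3\alpha_0$, we have for every $j$
\begin{equation}\label{eq:balance}
 h_j^{-4}\prod_{i\le j}(\lambda h_i)\asymp\lambda^{4-3\alpha_0}.
\end{equation}
Throughout this appendix, constants may depend on $B$.

\paragraph{Lower bound.}
For small $\lambda$ we have $2h_{j+1}\le h_j$. Apply~\eqref{eq:plant} to these
$n+1$ blocks, with $A_j=\{1-\lambda\}$, $q_j=\lambda$, $s_i=1$ and $\OV=0$.
By~\eqref{eq:balance}, $h_j^2M_j\lesssim\lambda^{-(4-3\alpha_0)/2}$. Thus
\[
 (n+1)(1-\lambda)-2B\lesssim\sqrt{\QV}\,\lambda^{-(4-3\alpha_0)/2}.
\]
The left side tends to $n+1-2B>0$.

\paragraph{Upper bound.}
Use slots $0,\dots,n$. A spike takes the lowest free slot $j$, occupies it for
$h_j$ intervals, and is recovered by the plan of length $h_j$ with $\rho=0$. Slot
$n$ is always free for a new spike and holds no deficit. The fee is the sum of the
plan payments, plus a single charge of $B$ in the first interval. It is
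nonnegative, and $D_t\in[-B,n-B]\subseteq[-B,B]$.

A plan starts in slot $j$ at time $t$ only if there is a spike at $t$ and, for each
$i<j$, a different spike in the preceding $h_i$ intervals. By a union bound, this
has probability at most $\lambda\prod_{i<j}(\lambda h_i)$. By
Lemma~\ref{lem:plan}, the squared fee changes of that plan sum to $O(h_j^{-3})$.
They are confined to $h_j+1$ intervals, so at most $2(n+1)$ plans change the fee at
any one time. Cauchy--Schwarz and~\eqref{eq:balance} give
\[
 \QV\lesssim\sum_{j=0}^n\lambda\,h_j^{-3}\prod_{i<j}(\lambda h_i)
 \lesssim\lambda^{4-3(3/4)^n}.
\]
This completes the proof.\qed

\end{document}
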